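\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\te}{\theta}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fim}{\hfill$\blacksquare$}

\title{\bf Minimax Rates for Differences of Memory Parameters in Highly Coherent Multivariate Processes}
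\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pumi and Lopes (2013) ask whether the multivariate Gaussian semiparametric estimator of the memory parameters improves when the periodogram is replaced by another spectral density estimator. We find the best rate that any replacement, or any estimator at all, can reach. We consider stationary linear processes with bounded fourth moments and spectral smoothness $\alpha\in(0,2]$. The long-run covariance matrix may approach singularity in one direction, which involves all coordinates, with residual variance at most $\eta\in[0,1]$. Both $\alpha$ and $\eta$ are known. For a linear combination of memory parameters that is not a contrast, the minimax rate is $n^{-\alpha/(2\alpha+1)}$ for every $\eta$. For a contrast it is $(\eta/n)^{\alpha/(2\alpha+1)}$ down to $\eta=n^{-\alpha/(\alpha+1)}$, and we determine it for all smaller $\eta$. At $\eta=0$ it equals $n^{-\alpha/(\alpha+1)}$, $(n\log^3n)^{-1/2}$ or $n^{-\alpha/2}(\log n)^{(\alpha-1)/2}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. For $\alpha>1$ and $\eta\le n^{-\alpha/(\alpha+1)}$ we give a bivariate Gaussian example in which the periodogram-based estimator of the difference has error at least of order $(\log^2n/n)^{\alpha/(\alpha+1)}$, for every bandwidth $m$ with $1/m+m/n\to0$. When the coherence is high enough, replacing the periodogram can therefore gain a power of $n$.
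\end{abstract}

\section{Introduction}

Gaussian semiparametric estimation (GSE) of the memory parameter goes back to K\"unsch (1987) and Robinson (1995). Lobato (1999) carried the method over to vector series, and Shimotsu (2007) took the phase of the cross spectrum into account. Pumi and Lopes (2013) insert an arbitrary spectral density estimator $f_n$ into Lobato's objective function and ask whether some choice does better than the periodogram; Pumi and Lopes (2012) do the same for Shimotsu's objective function. Their central limit theorem does not decide the matter, because it gives the same rate $m^{1/2}$ and the same covariance matrix $\Omega$ for every $f_n$ that it covers.

The matrix $\Omega$ does show where to look. For two series with long-run coherence $\rho$, the formula in theorem 4.1 of Pumi and Lopes (2013) reduces to
\begin{equation}\label{omega}
(1,-1)\,\Omega\,(1,-1)'=(1-\rho^2)/2,
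\end{equation}
whatever the memory parameters are. Thus the difference $d_1-d_2$, on which their tests of equal memory rest, appears to become arbitrarily easy to estimate as $\eta=1-\rho^2$ decreases. Balancing \eqref{omega} against a bias of order $(m/n)^\alpha$, where $\alpha$ is the smoothness of the spectrum, suggests the rate $(\eta/n)^{\alpha/(2\alpha+1)}$. Moreover, their objective function involves only the real part of the spectral matrix, which stays invertible at $\rho=1$ when $d_1\ne d_2$. We ask how far this gain continues, and whether the choice of $f_n$ matters along the way.

For a single series, the minimax rate $n^{-\alpha/(2\alpha+1)}$ is due to Giraitis, Robinson and Samarov (1997); see Soulier (2009) for extensions. The case $\eta=0$ with unequal memory parameters is the unbalanced cointegration of Hualde (2006). The closest work to ours is Hualde (2014), who showed that nonlinear least squares can estimate the difference of the memory parameters faster than $n^{-1/2}$ in a bivariate system of truncated (Type II) processes. Both that phenomenon and the idea of regressing one series on a fractional difference of another are taken from there. Local Whittle estimation in stationary cointegrated systems is studied by Robinson (2008) and, in the unbalanced case, by de Truchis, Dumitrescu and Dubois (2019). These works on cointegration study particular estimators in a fixed model. We know of no earlier minimax bound for the difference in this semiparametric setting, and of no result covering the passage from $\eta>0$ to $\eta=0$.

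Our contribution has three parts. They concern stationary linear processes of any fixed dimension whose long-run covariance matrix has a single nearly singular direction, involving all coordinates. First, we prove a lower bound for every linear combination of the memory parameters, uniformly in $\eta\in[0,1]$. For contrasts, the rate suggested by \eqref{omega} is correct down to $\eta=n^{-\alpha/(\alpha+1)}$ and is unattainable when $\eta$ is of smaller order. Secondly, for known $\alpha$ and $\eta$ we construct an $f_n$ whose GSE attains the bound, logarithmic factors included, without Gaussianity. Thirdly, for $\alpha>1$ and $\eta\le n^{-\alpha/(\alpha+1)}$, a bivariate example shows that the periodogram does not attain it. For instance, if $\alpha=2$ and $\eta\le(\log n/n)^2$, the optimal error is of order $\sqrt{\log n}/n$, while that of the periodogram-based estimator is at least of order $(\log^2n/n)^{2/3}$.

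The delicate point is the logarithm for $\alpha>1$. A Whittle approximation would place most of the information in the first few Fourier frequencies and predict the rate $n^{-\alpha/2}$ at $\eta=0$. This is wrong, because a fractional filter linking two stationary series also acts on their unobserved past. We show that, as a result, a number of Fourier frequencies proportional to $\log n$ carry almost none of the predicted information. The proof continues the transfer function analytically around its branch point. Arguments of this kind are used to quantify unique continuation for nonlocal operators (see Garc\'ia-Ferrero and R\"uland, 2020).

Section 2 sets out the model and the rate. Section 3 contains the lower bound, Section 4 the estimator attaining it, and Section 5 the example on the periodogram. Section 6 concludes. All proofs are collected in Appendix A.

\section{Preliminaries}

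Let $\B$ be the backward shift operator and $\nabla(\la):=1-\e^{\im\la}$. Powers are taken on the principal branch, and $A^*$ is the conjugate transpose of $A$. Fix $q\ge2$, $\alpha\in(0,2]$, $\bar d\in(0,1/2)$ and $K\ge1$, and let $\Theta:=[-\bar d,\bar d\,]^q$. We observe $\bs X_1,\dots,\bs X_n$. For $\eta\in[0,1]$, let $\mathcal P(\eta)$ be the class of laws of weakly stationary $q$-dimensional processes satisfying the following conditions.

\begin{itemize}
\item Assumption \textbf{E1}. For some $\bs d\in\Theta$ and some real positive semidefinite $G$ with $\|G\|\le K$, the spectral density matrix satisfies
\[f(\la)=\Lambda(\la)\big(G+\Delta(\la)\big)\Lambda(\la)^*,\qquad \|\Delta(\la)\|\le K\la^\alpha,\qquad 0<\la\le1/K,\]
where $\Lambda(\la):=\diag\{\nabla(\la)^{-d_r}\}$.
\item Assumption \textbf{E2}. $\bs X_t-\E\bs X_t=\sum_{k\ge0}A_k\bs\varepsilon_{t-k}$ and $\E\|\bs X_t-\E\bs X_t\|^2\le K$. The $\bs\varepsilon_t$ are martingale differences of dimension at most $K$, with conditional covariance equal to the identity and $\E\|\bs\varepsilon_t\|^4\le K$. Thus $f=AA^*/2\pi$, where $A(\la):=\sum_kA_k\e^{\im k\la}$.
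\item Assumption \textbf{E3}. The matrix $G_-:=(G_{rs})_{r,s\ge2}$ has no eigenvalue below $1/K$. There is a vector $\bs v=(1,-b_2,\dots,-b_q)'$ with $1/K\le|b_r|\le K$ such that $G\bs v=(\eta',0,\dots,0)'$ for some $\eta'\in[0,\eta]$.
\end{itemize}

\begin{rmk}
Assumptions \textbf{E1} and \textbf{E2} are uniform versions of B1 and B2 in Pumi and Lopes (2013), except that $G$ may be singular and, as in Robinson (2008), the innovations need not have dimension $q$. The mean is unknown. In Assumption \textbf{E3}, the $b_r$ are the long-run regression coefficients of the first coordinate on the others, after fractional differencing, and $\eta'$ is the residual variance. For $q=2$ we have $\eta'=G_{11}(1-\rho^2)$. The bound $\eta$ may depend on $n$.
\end{rmk}

Let $\la_j:=2\pi j/n$. The GSE based on $f_n$ minimizes over $\Theta$ the function
\begin{equation}\label{S}
S(\bs d):=\log\det\bigg\{\frac1m\sum_{j=1}^m\re\big[\diag\{\la_j^{d_r}\}f_n(\la_j)\diag\{\la_j^{d_r}\}\big]\bigg\}-2\sum_{r=1}^qd_r\,\frac1m\sum_{j=1}^m\log\la_j.
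\end{equation}
(The exponents are printed with a minus sign in equation (2.9) of Pumi and Lopes, 2013. We use the sign that appears in their proofs.) The next observation shows that finding the best $f_n$ is a minimax problem.

\begin{lemma}\label{plug}
Let $\bs d^\star$ be any $\Theta$-valued statistic, let $G^\star$ be real and positive definite, and let $m\ge2$. If $f_n(\la)=\diag\{\la^{-d_r^\star}\}G^\star\diag\{\la^{-d_r^\star}\}$, then $\bs d^\star$ is the unique minimizer of \eqref{S}.
\end{lemma}

To describe the rate, let $\bar\eta_n:=n^{-\alpha/(\alpha+1)}$ and
\[\om_+:=\max\big\{(\eta/n)^{1/(2\alpha+1)},\,n^{-1/(\alpha+1)}\big\},\qquad
\om_*:=\begin{cases}\max\{\eta^{1/\alpha},\,n^{-1}\log n\},&\alpha\ge1,\ \eta<\bar\eta_n,\\ \om_+,&\text{otherwise.}\end{cases}\]
For large $n$ we have $n^{-1}\log n\le\om_*\le\om_+\le n^{-1/(2\alpha+1)}$. With $J:=1+\log(\om_+/\om_*)$, define
\begin{equation}\label{rate}
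r_n=r_n(\eta):=\begin{cases}
(\eta/n)^{\alpha/(2\alpha+1)},&\eta\ge\bar\eta_n,\\
n^{-\alpha/(\alpha+1)},&\eta<\bar\eta_n,\ \alpha<1,\\
n^{-1/2}J^{-3/2},&\eta<\bar\eta_n,\ \alpha=1,\\
n^{-1/2}\om_*^{(\alpha-1)/2},&\eta<\bar\eta_n,\ \alpha>1.
\end{cases}
\end{equation}
A nonzero $\bs c\in\R^q$ is a \emph{contrast} if $\sum_rc_r=0$. We set $r_n(\bs c,\eta):=r_n(\eta)$ for contrasts and $r_n(\bs c,\eta):=n^{-\alpha/(2\alpha+1)}$ for all other nonzero $\bs c$.

We write $x\lesssim y$ if $x\le Cy$ for all $n\ge n_0$, where $C$ and $n_0$ depend only on fixed quantities and never on $\eta$. We write $x\asymp y$ if $x\lesssim y\lesssim x$. The properties of \eqref{rate} that we need involve
\[\epsilon:=\eta+n^{-\alpha},\qquad s(\om):=\om^\alpha+\Big(\frac{\eta+\om^\alpha}{n\om}\Big)^{1/2},\qquad \ell(\la):=1+\big|\log(|\la|/\om_*)\big|\]
and $L(\la):=\ell(\la)\min\{1,\om_+/|\la|\}$.

\begin{lemma}\label{facts}
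\begin{itemize}
\item[\rm(a)] $s(\om_*)\lesssim r_n$ if $\alpha\ne1$, and $s(\om_*)\lesssim r_nJ^{3/2}$ if $\alpha=1$.
\item[\rm(b)] $r_nJ\lesssim\om_+^\alpha$.
\item[\rm(c)] For fixed $\kappa>0$, $\ n\int_{\kappa\log n/n}^\pi L(\la)^2(\eta+\la^\alpha)^{-1}d\la\lesssim r_n^{-2}$.
\item[\rm(d)] For fixed $\gamma\in(0,1)$ there is $\gamma'>0$ such that $r_n^2\epsilon^{\gamma-1}\lesssim n^{-\gamma'}$.
\end{itemize}
\end{lemma}

\section{Asymptotic Theory: The Lower Bound}

Fix $\bs d$ in the interior of $\Theta$, with coordinates not all equal. Define the real symmetric matrix $G$ by
\begin{equation}\label{G}
yGy^*=\sum_{r\ge2}|y_r-y_1|^2+\eta|y_1|^2\qquad\text{for row vectors }y\in\C^q.
\end{equation}
It satisfies Assumption \textbf{E3} with $\bs v=(1,\dots,1)'$ and $\eta'=\eta$, and it is positive definite if $\eta>0$. Let $\bs\xi_t$ and $\bs\zeta_t$ be independent Gaussian white noises with covariance $2\pi\mathrm I_q$. Let $\P_0$ be the law of
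\begin{equation}\label{P0}
\bs X_t=\diag\{(1-\B)^{-d_r}\}\big[G^{1/2}\bs\xi_t+(1-\B)^{\alpha/2}\bs\zeta_t\big],
\end{equation}
whose spectral density is $f=\Lambda(G+|\nabla|^\alpha\mathrm I_q)\Lambda^*$.

A complex linear statistic of the sample corresponds to a row vector $p=(p_1,\dots,p_q)$ of polynomials in $\e^{\im\la}$ of degree less than $n$. Its variance under $\P_0$ is $\|p\|^2:=\int_{-\pi}^\pi pfp^*d\la$. The following lemma bounds the weight that such a statistic can put on one frequency.

\begin{lemma}\label{key}
There are $\gamma\in(0,1)$ and $C>0$ such that, whenever $\|p\|\le1$ and $1\le k\le q$,
\begin{itemize}
\item[\rm(a)] $|p_k(\la)|^2|\la|^{-2d_k}\lesssim n/(\eta+|\la|^\alpha)$ for $1/n\le|\la|\le\pi$;
\item[\rm(b)] $|p_k(\la)|^2\lesssim\e^{CR}\,n^{1-2d_k}\,\epsilon^{\gamma-1}$ for $1\le R\le n/3$ and $|\la|\le R/n$.
\end{itemize}
\end{lemma}

Part (a) is the bound predicted by the Whittle approximation. Part (b) improves on it by the factor $\epsilon^\gamma$ at frequencies of order $1/n$. When $\epsilon$ is a negative power of $n$, the improvement lasts until $R$ is of order $\log n$.

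\begin{theorem}\label{lower}
There is $K_0=K_0(q,\alpha,\bar d)$ with the following property. If $K\ge K_0$ and $\bs c\ne\bs0$, there are $a>0$ and $n_0$ such that, for all $n\ge n_0$ and all $\eta\in[0,1]$,
\[\inf_{T_n}\ \sup_{\P\in\mathcal P(\eta)}\P\big(|T_n-\bs c'\bs d(\P)|\ge a\,r_n(\bs c,\eta)\big)\ge\frac13.\]
Here $\bs d(\P)$ is the memory parameter of $\P$, and the infimum is over all measurable functions of the sample. In particular, the bound applies to the GSE for every $f_n$ and every $m$.
\end{theorem}

\begin{rmk}
The proof uses two centered Gaussian laws whose memory parameters tend to the point $\bs d$ fixed above. The bound therefore holds locally at every interior point whose coordinates are not all equal. Both laws have a positive definite $G$ when $\eta>0$.
\end{rmk}

\section{Asymptotic Theory: Attaining the Bound}

We estimate $\delta_r:=d_r-d_1$, $r=2,\dots,q$, by nonlinear least squares in a frequency band $[\om,4\om]$. The filters are chosen so that observations outside the sample have a negligible effect as soon as $n\om$ exceeds a multiple of $\log n$. In this section $O_\P$ statements are uniform over $\eta\in[0,1]$ and $\P\in\mathcal P(\eta)$. Numerical constants have not been optimized.

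Let $M:=\lceil10\log n\rceil$. Let $\psi$ be the convolution of the indicator of $[3/2,7/2]$ with $M$ copies of the uniform density on $[-1/(2M),1/(2M)]$. This is an Ehrenpreis cutoff (see H\"ormander, 1983, chapter 1), and it satisfies
\begin{equation}\label{psi}
1_{[2,3]}\le\psi\le1_{[1,4]},\qquad\|\psi^{(j)}\|_\infty\le(2M)^j\quad(0\le j\le M).
\end{equation}
For $u\in[-1,1]$ and
\begin{equation}\label{range}
400\,n^{-1}\log n\le\om\le400\,n^{-1/(2\alpha+1)},
\end{equation}
define $\phi_k(u)$ by the expansion $\psi(\la/\om)(\nabla(\la)/\om)^u=\sum_{k\in\mathbb Z}\phi_k(u)\e^{\im k\la}$ on $[-\pi,\pi]$. Let
\[Y_{r,t}(u):=\sum_{|k|\le n/3}\phi_k(u)\,(X_{r,t-k}-\bar X_r),\qquad n/3<t\le2n/3,\]
where $\bar X_r$ is the sample mean. Write $\ip yz$ for the average of $y_t\bar z_t$ over these $t$, and $\|y\|_n^2:=\ip yy$. Define
\begin{equation}\label{nls}
\widehat{\bs\delta}(\om):=\underset{\bs u\in[-1,1]^{q-1}}{\arg\min}\ \min_{\bs\beta\in\C^{q-1}}\Big\|Y_1(0)-\sum_{r\ge2}\beta_rY_r(u_r)\Big\|_n^2,
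\end{equation}
with $\widehat{\bs\delta}(\om):=\bs0$ if there is no minimizer.

\begin{lemma}\label{band}
Uniformly over $\om$ satisfying \eqref{range}, $\widehat{\bs\delta}(\om)-\bs\delta=O_\P(s(\om))$.
\end{lemma}

Put $\widehat{\bs\delta}:=\widehat{\bs\delta}(400\om_*)$. Unless $\alpha=1$ and $J>4$, we take $\check{\bs\delta}:=\widehat{\bs\delta}$.

If $\alpha=1$ and $J>4$, all octaves between $\om_*$ and $\om_+$ are equally informative, and we combine them. Let $\om_k:=400\cdot4^k\om_*$ for $0\le k\le\lfloor\log_4(\om_+/\om_*)\rfloor$. Let $\bs\beta^{(k)}$ be the inner minimizer in \eqref{nls} for $\om=\om_k$ and $\bs u=\widehat{\bs\delta}$. We take $\check\delta_r$ to be the least squares slope of $\log|\beta_r^{(k)}|$ on $\log\om_k$.

Finally, let $\mathcal V(\om):=\|Y_1(0)\|_n^2$ and set $\check d_1:=\frac12-\frac12\log_2\{\mathcal V(2\om)/\mathcal V(\om)\}$ at $\om=n^{-1/(2\alpha+1)}$. Any of these statistics is set to zero if it is undefined. Let $\bs d^\star$ minimize over $\Theta$ the distance
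\begin{equation}\label{proj}
n^{\alpha/(2\alpha+1)}|d_1-\check d_1|+r_n^{-1}\sum_{r\ge2}|d_r-d_1-\check\delta_r|.
\end{equation}

\begin{theorem}\label{upper}
For every $K\ge1$ and $\bs c\ne\bs0$, the estimator $\bs d^\star$, which depends on $\alpha$ and $\eta$, satisfies
\[\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{\eta\in[0,1]}\ \sup_{\P\in\mathcal P(\eta)}\P\big(|\bs c'(\bs d^\star-\bs d(\P))|>x\,r_n(\bs c,\eta)\big)=0.\]
\end{theorem}

Together with Lemma \ref{plug}, Theorems \ref{lower} and \ref{upper} give the following.

\begin{cor}\label{cor}
For $K\ge K_0$, the minimax rate for $\bs c'\bs d$ over $\mathcal P(\eta)$ is $r_n(\bs c,\eta)$, uniformly in $\eta\in[0,1]$. It is attained for all $\bs c\neq\bs0$ at once by the GSE \eqref{S} with a suitable $f_n$ depending on $\alpha$ and $\eta$.
\end{cor}

\section{The Periodogram}

It remains to see whether the periodogram already attains this rate. Let $q=2$ and $1<\alpha\le2$, and fix $0<d<\min\{\bar d,1/2-\bar d\}$. With $\xi_t$ and $\zeta_t$ independent Gaussian white noises of variance $2\pi$, consider
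\begin{equation}\label{ex}
X_{1,t}=\xi_t-(1-\B)^\alpha\xi_t+\sqrt\eta\,\zeta_t,\qquad X_{2,t}=(1-\B)^{-d}\xi_t.
\end{equation}
Here $\bs d=(0,d)'$, $G_{11}=1+\eta$ and $G_{12}=G_{22}=1$. After enlarging $K_0$ if necessary, this process belongs to $\mathcal P(\eta)$ for $K\ge K_0$.

\begin{theorem}\label{per}
Let $\bs X_t$ be given by \eqref{ex}, with $0\le\eta=\eta(n)\le n^{-\alpha/(\alpha+1)}$. Let $\widetilde{\bs d}$ minimize \eqref{S} over $\Theta$ with $f_n$ equal to the periodogram. There is $a=a(\alpha,d)>0$ such that, for every sequence $m$ with $1/m+m/n\to0$,
\[\liminf_{n\to\infty}\P\bigg(|\widetilde d_2-\widetilde d_1-d|\ge a\Big[\frac{\log^2m}m+\Big(\frac mn\Big)^\alpha\Big]\bigg)\ge\frac12.\]
The expression in brackets is at least a constant multiple of $(\log^2n/n)^{\alpha/(\alpha+1)}$.
\end{theorem}

Since $r_n(\eta)\le n^{-\alpha/(\alpha+1)}$ in this range, the periodogram misses the minimax rate throughout it. If $\eta\le n^{-b}$ for some $b>\alpha/(\alpha+1)$, it misses by a power of $n$. The term $\log^2m/m$ comes from the bias of the periodogram at low frequencies (cf.\ Hurvich and Beltr\~ao, 1993). That bias depends on the memory parameter, so it does not cancel between the two series, whereas their leading random fluctuations do.

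\section{Conclusions}

At the level of rates, the answer to the question of Pumi and Lopes (2013) depends on the coherence. Over $\mathcal P(\eta)$ with $\eta>0$ fixed, no spectral density estimator takes the GSE beyond $n^{-\alpha/(2\alpha+1)}$. The same is true for every $\eta$ when the target is not a contrast. For contrasts the limit is \eqref{rate}. In the bivariate case with $\alpha>1$ and $\eta\le n^{-\alpha/(\alpha+1)}$, a suitable $f_n$ reaches this limit and the periodogram does not.

The optimal $f_n$ used here is a fitted power law, and we make no claim about the smoothed or tapered periodogram. We have also not treated adaptation to $\alpha$ and $\eta$, finite sample performance, or the local rate at points with $d_1=\dots=d_q$, where the proof of Lemma \ref{key}(b) does not apply.

\section*{Appendix A: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

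Throughout, $n$ is large, and we use $|\nabla(\la)|\asymp|\la|$ on $[-\pi,\pi]$ without comment.

\subsubsection*{Proof of Lemma \ref{plug}}

Let $\bs\te:=\bs d-\bs d^\star$. The matrix in \eqref{S} is the Hadamard product $G^\star\odot A$, where $A_{rs}:=m^{-1}\sum_j\la_j^{\te_r+\te_s}$. Oppenheim's inequality for positive semidefinite matrices gives $\det(G^\star\odot A)\ge\det G^\star\prod_rA_{rr}$. Hence
\[S(\bs d)-S(\bs d^\star)\ge\sum_r\Big[\log\Big(\frac1m\sum_j\la_j^{2\te_r}\Big)-\frac1m\sum_j\log\la_j^{2\te_r}\Big].\]
By Jensen's inequality this is positive unless $\bs\te=\bs0$. \fim

\subsubsection*{Proof of Lemma \ref{facts}}

In the first two cases of \eqref{rate} we have $\om_*=\om_+$, $J=1$, $r_n=\om_+^\alpha$ and $\eta+\om_+^\alpha\le2n\om_+^{2\alpha+1}$. In the last two we have $\eta\le\om_*^\alpha$ and
\[\om_*^\alpha\le n^{-1/2}\om_*^{(\alpha-1)/2}=\om_+^\alpha(\om_*/\om_+)^{(\alpha-1)/2}.\]
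These relations give (a) and (b).

For (c), bound $\eta+\la^\alpha$ below by $\eta$ in the first case and by $\la^\alpha$ in the second. In the last two cases it is at least a constant multiple of $(\om_*+\la)^\alpha$ on the range of integration. Extend the integral to $(0,\infty)$ and substitute $\la=\om_*x$. Up to constants, the four resulting bounds are $n\om_+/\eta$, $n\om_+^{1-\alpha}$, $nJ^3$ and $n\om_*^{1-\alpha}$. Each equals $r_n^{-2}$.

For (d), in the first case $r_n^2=\eta/(n\om_+)\le\epsilon\bar\eta_n$ and $\epsilon\le2$. In the other cases $\epsilon\le2\bar\eta_n$, so it suffices to show $r_n^2\le\epsilon\log n$. If $\alpha<1$, then $r_n^2\le n^{-\alpha}$. If $\alpha\ge1$, then $r_n^2\le\om_*^\alpha/(n\om_*)\le\epsilon(\log n)^{\alpha-1}$. \fim

\subsubsection*{Proof of Lemma \ref{key}}

Put $y_r:=p_r\nabla^{-d_r}$. By \eqref{G}, $\eta\le1$ and $\|p\|\le1$, we have for all $r,s$
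\begin{equation}\label{two}
\int_{-\pi}^\pi|y_r|^2(\eta+|\la|^\alpha)\,d\la\lesssim1,\qquad\int_{-\pi}^\pi|y_r-y_s|^2d\la\lesssim1.
\end{equation}

(a) Let $D(x):=n^{-1}\sum_{t=0}^{n-1}\e^{\im tx}$. Then $D(0)=1$ and $|D(x)|\lesssim(1+n|x|_\circ)^{-1}$, where $|\cdot|_\circ$ is the distance to $2\pi\mathbb Z$. The function $\mu\mapsto\nabla(\mu)^2p_r(\mu)D(\mu-\la)^3$ is a polynomial in $\e^{\im\mu}$ of degree less than $4n$. The Cauchy--Schwarz inequality applied to its coefficients gives
\[|\nabla(\la)^2p_r(\la)|^2\lesssim n\int_{-\pi}^\pi\frac{w(|\mu|)}{(1+n|\mu-\la|_\circ)^6}\,|y_r(\mu)|^2(\eta+|\mu|^\alpha)\,d\mu,\qquad w(x):=\frac{x^{4+2d_r}}{\eta+x^\alpha}.\]
The function $w$ is increasing and $w(x)/x^5$ is decreasing. With $\bar\la:=\max\{|\la|,1/n\}$ we have $|\mu|\le\bar\la(1+n|\mu-\la|_\circ)$, so the fraction in the integral is at most $w(\bar\la)$. By \eqref{two},
\begin{equation}\label{nik}
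|\nabla(\la)^2p_r(\la)|^2\lesssim n\,w(\bar\la),\qquad|\la|\le\pi.
\end{equation}
This contains (a).

(b) For $z\in\C$ let $\sigma(z):=n\nabla(z/n)$ and $P_r(z):=n^{d_r-1/2}p_r(z/n)$. By \eqref{nik} and periodicity, $|\sigma(x)^2P_r(x)|\lesssim\epsilon^{-1/2}(1+|x|)^3$ for all real $x$. The function $\sigma^2P_r$ is a finite combination of exponentials $\e^{\im\tau z}$ with $0\le\tau\le2$. Therefore $\sigma^2P_r/(z+\im)^3$ is bounded and holomorphic in the upper half-plane, and $\e^{-2\im z}\sigma^2P_r/(z-\im)^3$ is so in the lower one. By the Phragm\'en--Lindel\"of principle, each is bounded by its supremum on $\R$. Thus
\begin{equation}\label{growth}
|\sigma(z)^2P_r(z)|\lesssim\epsilon^{-1/2}(1+|z|)^3\e^{2|z|},\qquad z\in\C.
\end{equation}

Write $\sigma(z)=-\im z\,h(z)$, where $h(z):=(\e^{\im z/n}-1)/(\im z/n)$ satisfies $|h-1|\le\e-2<1$ for $|z|\le n$. Consider the rectangle
\[\mathcal R:=\{\varsigma\in\C:|\re\,\varsigma|<1,\ -1<\mathrm{Im}\,\varsigma<4\pi+1\}.\]
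For $\varsigma\in\mathcal R$ set $z=R\e^\varsigma$ and $\mathcal L(\varsigma):=\log R+\varsigma-\im\pi/2+\log h(z)$. Then $\mathcal L$ is a holomorphic logarithm of $\sigma(z)$. It is the principal one for real $\varsigma$, and $\mathcal L(\varsigma+2\pi\im)=\mathcal L(\varsigma)+2\pi\im$. Choose $s$ with $d_s\ne d_k$ and let
\[F(\varsigma):=P_k(z)\e^{-d_k\mathcal L(\varsigma)}-P_s(z)\e^{-d_s\mathcal L(\varsigma)}.\]
By \eqref{growth}, $|F|\le F_1:=C_1\epsilon^{-1/2}\e^{C_1R}$ on $\mathcal R$ for some constant $C_1$.

For real $\varsigma$ we have $F(\varsigma)=n^{-1/2}(y_k-y_s)(z/n)$. The second bound in \eqref{two} then gives $\int_I|F|^2d\varsigma\lesssim1$, where $I:=[-1/2,1/2]$. Let $F_0:=\max_I|F|$. Cauchy's estimate gives $|F'|\le2F_1$ on $I$, so $|F|\ge F_0/2$ on a subinterval of length $F_0/(4F_1)$. Hence $F_0^3\lesssim F_1$.

The two-constants theorem states that $|F(\varsigma)|\le F_1(F_0/F_1)^{\nu(\varsigma)}$, where $\nu$ is the harmonic measure of $I$ in $\mathcal R\setminus I$, extended by $1$ on $I$. The function $\nu$ is continuous and positive on $\mathcal R$. It is therefore at least some absolute constant $\nu_0\in(0,1]$ on the segment $[0,4\pi\im]$. With $\gamma:=2\nu_0/3$, we obtain $|F|\lesssim F_1^{1-\gamma}$ on that segment.

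For $\varsigma\in[0,2\pi\im]$, one turn around the origin eliminates $P_s$:
\[F(\varsigma+2\pi\im)-\e^{-2\pi\im d_s}F(\varsigma)=\big(\e^{-2\pi\im d_k}-\e^{-2\pi\im d_s}\big)P_k(z)\e^{-d_k\mathcal L(\varsigma)}.\]
The first factor on the right is nonzero because $0<|d_k-d_s|<1$. Also $|\e^{d_k\mathcal L(\varsigma)}|\asymp R^{d_k}$. Hence $|P_k|^2\lesssim\e^{CR}\epsilon^{\gamma-1}$ on the circle $|z|=R$. By the maximum principle the same bound holds inside the circle, and this is (b). \fim

\subsubsection*{Proof of Theorem \ref{lower}}

\emph{Step 1: the second law.} If $\bs c$ is a contrast, choose $k$ with $c_k\ne0$ and let $\mathcal S:=\{k\}$. Otherwise let $\mathcal S:=\{1,\dots,q\}$, and give $\om_*$, $\om_+$, $J$ and $r_n$ the values they take for $\eta=1$, while keeping the actual $\eta$ in \eqref{P0}. In both cases let $\te:=a_0r_n$, with $a_0\in(0,1]$ to be chosen. Note that $\te\log n\to0$. Define
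\[\Pi:=(\nabla/\om_*)^{-\te},\qquad\chi:=\Big(\frac\nabla{\nabla+\om_+}\Big)^3,\qquad V:=\Pi+\chi(1-\Pi).\]
The filter with transfer function $V$ is causal and has real coefficients. Let $\P_1$ be the law obtained by applying it to the coordinates of \eqref{P0} that belong to $\mathcal S$.

Since $\re\,\nabla\ge0$, we have $|\chi|\le\min\{1,|\la|/\om_+\}^3$ and $|1-\chi|\lesssim\min\{1,\om_+/|\la|\}$. The real part of $\te\log(\nabla/\om_*)$ is at most $1$, so $|\Pi^{-1}-1|\lesssim\te\ell(\la)$. Put $x:=|\la|/\om_+$, so that $\ell(\la)\le J(1+|\log x|)$. Using Lemma \ref{facts}(b), we get
\begin{align}
|V/\Pi-1|&=|\chi|\,|\Pi^{-1}-1|\lesssim\om_+^\alpha(1+|\log x|)\min\{1,x^3\}\lesssim|\la|^\alpha,\label{V1}\\
|V-1|&=|1-\chi|\,|\Pi|\,|\Pi^{-1}-1|\lesssim\te L(\la)|\la|^{-\te}.\label{V2}
\end{align}
By \eqref{V1}, $\P_1$ satisfies Assumption \textbf{E1} with $d_r$ replaced by $d_r+\te$ for $r\in\mathcal S$ and $G$ replaced by $DGD$. Here $D$ is diagonal, with entries $\om_*^\te\in[1/2,1]$ on $\mathcal S$ and $1$ elsewhere. Assumption \textbf{E3} holds with the vector $D_{11}D^{-1}\bs v$ and $\eta'=D_{11}^2\eta$. Since \eqref{V1} holds on all of $[-\pi,\pi]$, the variance is bounded, and Assumption \textbf{E2} holds too. The constants so far depend only on $q$, $\alpha$ and $\bar d$. Thus $\P_0,\P_1\in\mathcal P(\eta)$ for $K\ge K_0$.

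\emph{Step 2: reduction to a Hilbert--Schmidt norm.} Let $\mathcal H$ be the $qn$-dimensional space of the vectors $p$, and let $\iota$ be its isometric inclusion in $L^2(f)$. Define $T:\mathcal H\to L^2(f)$ by $(Tp)_r:=(V-1)p_r$ for $r\in\mathcal S$ and $(Tp)_r:=0$ otherwise. Under $\P_1$, the statistic corresponding to $p$ has variance $\|p+Tp\|^2$.

Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of the sample under the two laws. The eigenvalues $\tau_i$ of $\Sigma_0^{-1}\Sigma_1-\mathrm I$ are those of $\iota^*T+T^*\iota+T^*T$. Hence
\[\Big(\sum_i\tau_i^2\Big)^{1/2}\le2\|T\|_{\rm HS}+\|T\|_{\rm HS}^2.\]
The Kullback--Leibler divergence between the laws of the sample is $\frac12\sum_i\{\tau_i-\log(1+\tau_i)\}$, which is at most $\frac12\sum_i\tau_i^2$ if all $|\tau_i|\le1/2$. We show below that
\begin{equation}\label{HS}
\|T\|_{\rm HS}^2\lesssim a_0^2,
\end{equation}
with a constant free of $a_0$. For small $a_0$, Pinsker's inequality then bounds the total variation distance by $1/3$. The two values of $\bs c'\bs d$ differ by $\te|\sum_{r\in\mathcal S}c_r|>0$. The probabilities that $T_n$ errs by at least half this amount under $\P_0$ and under $\P_1$ therefore add up to at least $2/3$, which proves the theorem.

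\emph{Step 3: proof of \eqref{HS} for contrasts.} If $\{p^{(i)}\}$ is an orthonormal basis of $\mathcal H$, then $\sum_i|p_k^{(i)}(\la)|^2=\sup_{\|p\|\le1}|p_k(\la)|^2$. Hence
\[\|T\|_{\rm HS}^2=\int_{-\pi}^\pi|V-1|^2f_{kk}\sup_{\|p\|\le1}|p_k(\la)|^2\,d\la,\qquad f_{kk}(\la)\lesssim|\la|^{-2d_k}.\]
Split the integral at $|\la|=R/n$, where $R:=\kappa\log n$. By \eqref{V2} and Lemma \ref{key}(b), the inner part is at most a constant times
\[\te^2\e^{CR}\epsilon^{\gamma-1}\int_0^R(\log n+|\log x|)^2x^{-2d_k-2\te}dx\lesssim a_0^2\,n^{(C+1)\kappa-\gamma'}\log^2n.\]
The last step uses $d_k+\te\le\bar d$ and Lemma \ref{facts}(d). Fix $\kappa<\gamma'/(C+1)$. The outer part is $\lesssim\te^2r_n^{-2}=a_0^2$, by \eqref{V2}, Lemma \ref{key}(a) and Lemma \ref{facts}(c).

\emph{Step 4: proof of \eqref{HS} otherwise.} Now $\|T\|_{\rm HS}^2=\int|V-1|^2\varrho\,d\la$, where $\varrho:=\sum_ip^{(i)}fp^{(i)*}$. Let $\|p\|\le1$. By \eqref{two}, $\int|p_r|^2|\la|^3d\la\lesssim1$. Since $\sup|p_r|^2\le\frac n{2\pi}\int|p_r|^2$, the interval $|\la|\le1/n$ carries at most the fraction $1/\pi$ of $\int|p_r|^2$. Hence $\int|p_r|^2\lesssim n^3$, and the absolute values of the coefficients of $p_r$ add up to $O(n^2)$. In particular,
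\begin{equation}\label{crude}
\varrho(\la)\lesssim n^5|\la|^{-2\max_rd_r}.
\end{equation}

For $0<\om\le\pi$, the integral $\int_{-\om}^\om\varrho$ is the squared Hilbert--Schmidt norm of the contraction $p\mapsto p1_{[-\om,\om]}$. Let $l:=\lceil\e^2n\om+3\log n\rceil$, and consider the subspace on which every $p_r$ vanishes to order $l$ at $\la=0$. Its codimension is at most $ql$. For unit vectors in it, Taylor's formula gives $|p_r(\la)|\lesssim n^2(n\om)^l/l!\le n^2\e^{-l}\le1/n$ on $[-\om,\om]$. Using a basis adapted to this subspace, we get
\begin{equation}\label{count}
\int_{-\om}^\om\varrho\,d\la\le ql+O(1/n)\lesssim n\om+\log n.
\end{equation}

By \eqref{V2} and \eqref{crude}, the set $|\la|\le n^{-C_2}$ contributes $O(\te^2)$ to $\|T\|_{\rm HS}^2$ if $C_2$ is a large constant. Cover the rest by the sets $2^{j-1}\om_+<|\la|\le2^j\om_+$, with $|j|\lesssim\log n$. By \eqref{V2} and \eqref{count}, they contribute at most a constant times
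\[\te^2\sum_j(1+|j|)^2\min\{1,4^{-j}\}(2^jn\om_++\log n)\lesssim\te^2(n\om_++\log^4n)\lesssim a_0^2.\]
This completes the proof. \fim

\subsubsection*{Proof of Lemma \ref{band}}

\emph{Step 1: truncation.} As functions of $x$, $(\nabla(\om x)/\om)^u$ and its first two derivatives in $u$ extend to uniformly bounded holomorphic functions on the complex $1/2$-neighborhood of $[1,4]$. Their $j$-th derivatives on $[1,4]$ are thus $\lesssim2^jj!\le(2M)^j$ for $j\le M$. By \eqref{psi}, Leibniz's rule and $M$ integrations by parts,
\[|\partial_u^i\phi_k(u)|\lesssim\big(4M/(\om|k|)\big)^M,\qquad i\le2.\]
Since $n\om\ge36M$, it follows that $\sum_{|k|>n/3}|\partial_u^i\phi_k(u)|\lesssim n3^{-M}\le n^{-9}$. Also $\sum_k\phi_k(u)=0$, and $\bs X_t-\E\bs X_t$ is bounded in $L^4$ by Burkholder's inequality. Therefore $Y_{r,t}(u)$ differs by $O(n^{-9})$ in $L^4$ from
\[\sum_{k\in\mathbb Z}\phi_k(u)(X_{r,t-k}-\E X_{r,t}),\]
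and the same holds for the first two derivatives in $u$.

With $\delta_1:=0$, define
\[Z_r(\te):=\om^{d_r-1/2}Y_r(\delta_r+\te),\qquad U:=Z_1(0)-\sum_{r\ge2}b_rZ_r(0),\]
where $|\delta_r+\te|\le1$. A superscript $(i)$ denotes the $i$-th derivative in $\te$. Passing to the untruncated series changes each inner product below by $O(n^{-8})$ in $L^2$. This is negligible, so we compute moments for the untruncated series. By Assumption \textbf{E1}, the cross spectral density of $Z_r(\te)$ and $Z_s(\te')$ is then
\begin{equation}\label{cross}
\om^{-1}\psi(\la/\om)^2\,|\nabla/\om|^{-2d_1}(\nabla/\om)^\te\,\overline{(\nabla/\om)^{\te'}}\,\big(G+\Delta(\la)\big)_{rs}.
\end{equation}

\emph{Step 2: moments.} If $y$ and $z$ are linear filters of $\bs\varepsilon$, then $\ip yz=\sum_{t,t'}\bs\varepsilon_t'Q_{tt'}\bs\varepsilon_{t'}$ for an array of matrices $Q$. After centering, this is the sum over $t$ of the martingale differences
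\[\bs\varepsilon_t'\sum_{t'<t}(Q_{tt'}+Q_{t't}')\bs\varepsilon_{t'}+\tr\{Q_{tt}(\bs\varepsilon_t\bs\varepsilon_t'-\mathrm I)\}.\]
The Cauchy--Schwarz and Burkholder inequalities bound the variance of any such form by a constant times $\|Q\|^2:=\sum_{t,t'}\tr(Q_{tt'}Q_{tt'}^*)$. Let $N\asymp n$ be the number of terms in $\ip yz$. If $\widetilde Q$ corresponds to another pair $(\tilde y,\tilde z)$, then
\begin{equation}\label{QQ}
\sum_{t,t'}\tr(Q_{tt'}\widetilde Q_{tt'}^*)=N^{-2}\sum_{n/3<t,t'\le2n/3}\E\big(y_t\overline{\tilde y_{t'}}\big)\,\overline{\E\big(z_t\overline{\tilde z_{t'}}\big)}.
\end{equation}
In terms of the spectral densities, this gives $\|Q\|^2\le2\pi N^{-1}\sup f_z\int f_y$.

By \eqref{cross}, the spectral density of $Z_r^{(i)}(\te)$ is $\lesssim\om^{-1}1_{[\om,4\om]}$. By Assumption \textbf{E3}, that of $U$ is $\lesssim\om^{-1}(\eta+\om^\alpha)1_{[\om,4\om]}$. For $r\ge2$ we also have $\E\ip U{Z_r^{(i)}(\te)}=O(\om^\alpha)$, because $(G\bs v)_r=0$. Let $g_\te(x):=(-\im x)^\te$ and define
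\begin{align*}
\mathcal E&:=\max_{r,s}\max_{i,j\le1}\sup_{\te,\te'}\Big|\ip{Z_r^{(i)}(\te)}{Z_s^{(j)}(\te')}-G_{rs}\int\psi(x)^2x^{-2d_1}g_\te^{(i)}(x)\overline{g_{\te'}^{(j)}(x)}\,dx\Big|,\\
\mathcal U&:=\max_{r\ge2}\max_{i\le1}\sup_\te\big|\ip U{Z_r^{(i)}(\te)}\big|.
\end{align*}
Since $\nabla(\om x)/\om=-\im x(1+O(\om))$ on $[1,4]$, we obtain
\begin{equation}\label{mom}
(\E\mathcal E^2)^{1/2}\lesssim\om^{\min\{\alpha,1\}}+(n\om)^{-1/2},\qquad(\E\,\mathcal U^2)^{1/2}\lesssim s(\om).
\end{equation}
Indeed, the estimates above give these bounds for fixed $\te,\te'$ and $i,j\le2$. The suprema are handled by the inequality $\sup|h|\lesssim\int(|h|+|h'|)$, applied in each variable.

\emph{Step 3: the least squares inequality.} Replacing the $Y_r$ by the $Z_r$ in \eqref{nls} only rescales $\bs\beta$ and the criterion. With $\bs\te:=\bs u-\bs\delta$, the residual becomes $U-W$, where
\[W:=\sum_{r\ge2}\big[\beta_rZ_r(\te_r)-b_rZ_r(0)\big]=\sum_{r\ge2}\Big[(\beta_r-b_r)Z_r(\te_r)+b_r\te_r\int_0^1Z_r^{(1)}(t\te_r)\,dt\Big].\]
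Let $\bs a$ be the vector of all the coefficients $\beta_r-b_r$ and $b_r\te_r$. The function $\tilde g_\te:=\int_0^1g^{(1)}_{t\te}dt$ equals $(g_\te-1)/\te$ for $\te\ne0$ and $\log(-\im x)$ for $\te=0$. Thus $g_\te$ and $\tilde g_\te$ are linearly independent in $L^2[2,3]$ for every $\te$. By compactness, their Gram matrix is uniformly positive definite for $|\te|\le2$.

Using $G_-\ge K^{-1}\mathrm I$ and \eqref{psi}, we find constants $c,C>0$ such that, for all $\bs\beta$ and $\bs\te$,
\[\|W\|_n^2\ge(c-C\mathcal E)\|\bs a\|^2,\qquad|\ip UW|\le C\,\mathcal U\|\bs a\|.\]
By \eqref{mom} and \eqref{range}, $C\mathcal E\le c/2$ with probability tending to one. On that event the minimum is attained. At any minimizer $\|U-W\|_n\le\|U\|_n$, so $\|W\|_n^2\le2|\ip UW|$. This gives $\|\bs a\|\lesssim\mathcal U$, and the lemma follows since $|b_r|\ge1/K$. \fim

\subsubsection*{Proof of Theorem \ref{upper}}

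We first show that $\check{\bs\delta}-\bs\delta=O_\P(r_n)$. This follows from Lemmas \ref{band} and \ref{facts}(a), unless $\alpha=1$ and $J>4$.

In that case $\om_+=n^{-1/2}$, $\eta\le\om_*$ and $\widehat{\bs\te}:=\widehat{\bs\delta}-\bs\delta=O_\P(n^{-1/2})$. There are at least three bands, and their number is of order $J$. A subscript $k$ refers to the band $\om=\om_k$. Since the $\om_k$ grow geometrically, \eqref{mom} gives
\begin{equation}\label{sumk}
\sum_k(\E\mathcal E_k^2)^{1/2}\to0,\qquad\max_k\E\,\mathcal U_k^2\lesssim1/n.
\end{equation}
The weights $w_k$ of the least squares slope satisfy $\sum_kw_k=0$, $\sum_kw_k\log\om_k=1$ and $|w_k|\lesssim J^{-2}$. Let $B_k(\bs\te)$ be the row vector of least squares coefficients of $Z_1(0)$ on $(Z_r(\te_r))_{r\ge2}$ in band $k$. Then $\beta_r^{(k)}=\om_k^{\delta_r}B_{k,r}(\widehat{\bs\te})$, so
\begin{equation}\label{slope}
\check\delta_r-\delta_r=\sum_kw_k\log|B_{k,r}(\widehat{\bs\te})|.
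\end{equation}

Let $B(\bs\te)$ solve the same normal equations with each inner product replaced by its limiting value in the definition of $\mathcal E$. Let $\Gamma(\bs\te)$ be the matrix of these equations. Neither depends on $k$. Both have uniformly bounded derivatives, $\Gamma$ is uniformly positive definite, and $B(\bs0)=(b_2,\dots,b_q)$ by Assumption \textbf{E3}.

For a small constant $c$, the event $\{\max_k\mathcal E_k\le c,\ \|\widehat{\bs\te}\|\le c\}$ has probability tending to one. On it, the gradient of $\log|B_{k,r}|-\log|B_r|$ is $O(\mathcal E_k)$ for $\|\bs\te\|\le c$. Moreover, with the row vector $\nu_k:=(\ip U{Z_s(0)})_{s\ge2}$ computed in band $k$, the normal equations give
\[B_k(\bs0)=B(\bs0)+\nu_k\Gamma(\bs0)^{-1}+O(\mathcal U_k\mathcal E_k).\]
Consequently,
\[\log|B_{k,r}(\widehat{\bs\te})|=\log|B_r(\widehat{\bs\te})|+b_r^{-1}\re\big[\nu_k\Gamma(\bs0)^{-1}\big]_r+O\big(\mathcal E_k\|\widehat{\bs\te}\|+\mathcal U_k\mathcal E_k+\mathcal U_k^2\big).\]
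The first term cancels in \eqref{slope}. By \eqref{sumk}, the last contributes $O_\P(J^{-2}n^{-1/2})$. The mean of $\sum_kw_k\nu_k$ is $O(J^{-2}\sum_k\om_k)=O(J^{-2}n^{-1/2})$. The bands have disjoint interiors, so by \eqref{QQ} their arrays $Q$ are orthogonal. The variance of each coordinate of $\sum_kw_k\nu_k$ is therefore $\lesssim\sum_kw_k^2/n\lesssim J^{-3}/n$. Thus $\check{\bs\delta}-\bs\delta=O_\P(r_n)$ in this case as well.

Next, \eqref{cross}, the variance bound and $|\nabla(\la)|=\la(1+O(\la^2))$ give
\[\mathcal V(\om)=\om^{1-2d_1}\Big[G_{11}\int\psi(x)^2x^{-2d_1}dx+O_\P\big(\om^\alpha+(n\om)^{-1/2}\big)\Big].\]
Assumption \textbf{E3} implies $G_{11}\ge K^{-3}$. Hence $\check d_1-d_1=O_\P(n^{-\alpha/(2\alpha+1)})$.

The distance \eqref{proj} is thus $O_\P(1)$ at the true $\bs d$, and so also at $\bs d^\star$. By the triangle inequality, $d_1^\star$ and $d_r^\star-d_1^\star$ have the same rates as $\check d_1$ and $\check\delta_r$. The theorem follows from $\bs c'\bs d=d_1\sum_rc_r+\sum_{r\ge2}c_r\delta_r$ and $r_n\lesssim\om_+^\alpha\le n^{-\alpha/(2\alpha+1)}$. \fim

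\subsubsection*{Proof of Theorem \ref{per}}

Discrete Fourier transforms are normalized as $(2\pi n)^{-1/2}\sum_tX_t\e^{\im t\la}$, and $I_n$ is the periodogram matrix. Let
\[N_j:=\re\big[\diag\{1,\la_j^d\}I_n(\la_j)\diag\{1,\la_j^d\}\big],\qquad R_j:=N_j^{11}-N_j^{22},\qquad Q:=\sum_{j=1}^ma_jR_j,\]
where $a_j:=\log j-m^{-1}\sum_{i\le m}\log i$. Put $D:=\log^2m+m\la_m^\alpha$. We show that $\E Q\gtrsim D$ and that the error in $\widetilde d_2-\widetilde d_1$ is at least of order $|Q|/m$, up to a negligible term.

\emph{Step 1: approximation.} Let $w_j$ be the transform of $\xi$ at $\la_j$. For $j\le m$ these are independent standard complex Gaussian variables. Let
\[\mathcal F_n(x):=\frac{1-\cos nx}{4\pi n\sin^2(x/2)}\lesssim\frac1{nx^2},\qquad|x|\le\pi,\]
be Fej\'er's kernel. If $\xi$ is passed through a filter with transfer function $A$, the transform of the output differs from $A(\la_j)w_j$ by a variable with second moment
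\[\int_{-\pi}^\pi|A(\la_j+x)-A(\la_j)|^2\mathcal F_n(x)\,dx.\]
For the Lipschitz function $A=1-\nabla^\alpha$ this is $O(1/n)$. For $A=\nabla^{-d}$ it is $O(\la_j^{-2d}/j)$: use the mean value theorem for $|x|\le\la_j/2$, and bound the two terms separately elsewhere. Let $\mathcal G$ be the positive definite matrix with unit diagonal and off-diagonal entry $\cos(\pi d/2)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{appr}
\E\big\|N_j-|w_j|^2\mathcal G\big\|\lesssim j^{-1/2}+\la_j+\sqrt\eta,\qquad\E|R_j|\lesssim j^{-1/2}+\la_j^\alpha+\sqrt\eta.
\end{equation}

Put $\tau:=m^{-1/2}+\la_m+\sqrt\eta$ and $\tau':=m^{-1/2}+\la_m^\alpha+\sqrt\eta$. We have $D\to\infty$, $m\la_m^2\lesssim D$ and $m\eta\lesssim(m\la_m^\alpha)^{1/(\alpha+1)}=o(D)$. Hence
\begin{equation}\label{tt}
m\tau\tau'=\tau m\la_m^\alpha+\sqrt m\,\tau\,(1+\sqrt{m\eta})=o(D).
\end{equation}

\emph{Step 2: the mean of $Q$.} For $r=1,2$,
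\begin{equation}\label{fejer}
\E I_n^{rr}(\la_j)-f_{rr}(\la_j)=\frac12\int_{-\pi}^\pi\big[f_{rr}(\la_j+x)+f_{rr}(\la_j-x)-2f_{rr}(\la_j)\big]\mathcal F_n(x)\,dx.
\end{equation}
The function $f_{11}=\eta+|1-\nabla^\alpha|^2$ has second differences $O(|x|^\alpha)$ with $\alpha>1$, so \eqref{fejer} is $O(1/n)$ for $r=1$. Also $f_{11}(\la)=1+\eta+(2|\cos(\pi\alpha/2)|+o(1))\la^\alpha$ as $\la\to0^+$.

For $f_{22}=|\nabla|^{-2d}$, the substitution $x=\la_jt$ and dominated convergence give, uniformly in $j\le m$,
\[\kappa_j:=j\Big(\frac{\E I_n^{22}(\la_j)}{f_{22}(\la_j)}-1\Big)=\frac1{4\pi^2}\int_\R(1-\cos2\pi jt)\,k(t)\,dt+o(1),\]
where $k(t):=(|1+t|^{-2d}+|1-t|^{-2d}-2)/t^2$ is integrable. As a dominating function one can take a constant for $|t|\le1/2$ and a multiple of $(|1+t|^{-2d}+|1-t|^{-2d}+1)/t^2$ elsewhere. By the Riemann--Lebesgue lemma, the leading term tends, as $j\to\infty$, to
\[\kappa_\infty:=\frac1{2\pi^2}\,\mathrm{p.v.}\!\int_\R\frac{|x|^{-2d}-1}{(1-x)^2}\,dx=\frac1{2\pi^2}\int_{-1}^1\frac{|x|^{-2d}+|x|^{2d}-2}{(1-x)^2}\,dx>0.\]
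The second equality follows from the substitution $x\mapsto1/x$ on $|x|>1$.

Since $\la^{2d}f_{22}(\la)=1+d\la^2/12+O(\la^4)$, we obtain, uniformly in $j\le m$,
\[\E R_j=\eta+(C_\alpha+o(1))\la_j^\alpha-(\kappa_j+o(1))/j+O(1/n).\]
Here $C_\alpha:=2|\cos(\pi\alpha/2)|>0$ for $1<\alpha<2$, and $C_2:=2-d/12$. Now $\sum_ja_j=0$, $\sum_ja_j\la_j^\alpha\sim\alpha(\alpha+1)^{-2}m\la_m^\alpha$ and $\sum_ja_j/j\sim-\frac12\log^2m$. Moreover, $\sum_j|a_j|\lesssim m$ and $\sum_j|a_j|/j\lesssim\log^2m$, and any fixed number of the terms $a_j\kappa_j/j$ contributes $O(\log m)$. Therefore
\begin{equation}\label{EQ}
\E Q=\frac{\alpha C_\alpha}{(\alpha+1)^2}\,m\la_m^\alpha+\frac{\kappa_\infty}2\log^2m+o(D)\gtrsim D.
\end{equation}

\emph{Step 3: a preliminary rate.} Let $\bs\te$ be the deviation of the argument of $S$ from $(0,d)'$. Define
\[\mathcal M_{rs}(\bs\te):=\frac1m\sum_j(j/m)^{\te_r+\te_s}N_j^{rs},\qquad H_{rs}(\bs\te):=\frac1m\sum_ja_j(j/m)^{\te_r+\te_s}N_j^{rs}.\]
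Up to an additive constant, $S=\log\det\mathcal M-2(\te_1+\te_2)m^{-1}\sum_j\log(j/m)$. Its derivatives are $\partial S/\partial\te_r=2(\mathcal M^{-1}H)_{rr}$.

On the parameter space, $\te_r\ge-\bar d-d>-1/2$. Hence $\mathcal M_{rs}$ converges uniformly in probability to $\mathcal G_{rs}/(1+\te_r+\te_s)$, together with its first two derivatives. Indeed, $\E\|N_j\|\lesssim1$, so the terms with $j\le xm$ are uniformly negligible as $x\to0$. The remaining terms are handled by \eqref{appr}, the law of large numbers and equicontinuity.

By Oppenheim's inequality, the limit of $S(\bs\te)-S(\bs0)$ is at least $\sum_r\{2\te_r-\log(1+2\te_r)\}$. It thus has a unique minimum at $\bs0$, with positive definite Hessian. It follows that $\widetilde{\bs\te}:=\widetilde{\bs d}-(0,d)'$ tends to zero in probability, and is an interior stationary point with probability tending to one. By \eqref{appr} and $\sum_ja_j=0$, we have $H(\bs0)=O_\P(\tau)$. A Taylor expansion gives $\widetilde{\bs\te}=O_\P(\tau)$.

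\emph{Step 4: the difference.} The two first order conditions read $\mathcal M_{22}H_{11}=\mathcal M_{12}H_{12}=\mathcal M_{11}H_{22}$. Hence
\[\mu_1(\widetilde\te_1)=\mu_2(\widetilde\te_2),\qquad\text{where}\qquad\mu_r(t):=\frac{\sum_ja_j(j/m)^{2t}N_j^{rr}}{\sum_j(j/m)^{2t}N_j^{rr}}.\]
By Step 3, $\mu_r'=2+o_\P(1)$ uniformly on shrinking neighborhoods of zero. Therefore $\mu_2(\widetilde\te_2)=O_\P(\tau)$ and
\begin{equation}\label{diff}
\mu_1(\widetilde\te_2)-\mu_2(\widetilde\te_2)=(2+o_\P(1))(\widetilde\te_2-\widetilde\te_1).
\end{equation}
On the other hand,
\[\mu_1(t)-\mu_2(t)=\frac{m^{-1}\sum_j(a_j-\mu_2(t))(j/m)^{2t}R_j}{m^{-1}\sum_j(j/m)^{2t}N_j^{11}}.\]
By \eqref{appr}, $m^{-1}\sum_j(1+\log^2(m/j))(j/m)^{-1/4}|R_j|=O_\P(\tau')$. At $t=\widetilde\te_2$ the numerator is thus $Q/m+O_\P(\tau\tau')$, and the denominator is $1+o_\P(1)$. Combining this with \eqref{tt} and \eqref{diff}, we get
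\[\widetilde d_2-\widetilde d_1-d=\big(\tfrac12+o_\P(1)\big)\frac Qm+o_\P\Big(\frac Dm\Big).\]

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $Q$ of degree two in a Gaussian vector satisfies $\P\big(|Q|\le x(\E Q^2)^{1/2}\big)\le C\sqrt x$ for all $x>0$, with an absolute constant $C$. By \eqref{EQ}, $(\E Q^2)^{1/2}\gtrsim D$. Taking $x$ small proves the first assertion.

For the last assertion, let $m_0:=(n^\alpha\log^2n)^{1/(\alpha+1)}$. If $m\ge m_0$, then $(m/n)^\alpha\ge(\log^2n/n)^{\alpha/(\alpha+1)}$. If $8\le m\le m_0$, then $\log^2m/m\ge\log^2m_0/m_0$, which is of the same order. \fim

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters} 8, 233--248.
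\item de Truchis, G., Dumitrescu, E.I. and Dubois, F. (2019). Local Whittle analysis of stationary unbalanced fractional cointegration systems. EconomiX Working Paper 2019-15.
\item Garc\'ia-Ferrero, M.\'A. and R\"uland, A. (2020). On two methods for quantitative unique continuation results for some nonlocal operators. \emph{Communications in Partial Differential Equations} 45.
\item Giraitis, L., Robinson, P.M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{Journal of Time Series Analysis} 18, 49--60.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.
\item Hualde, J. (2006). Unbalanced cointegration. \emph{Econometric Theory} 22, 765--814.
\item Hualde, J. (2014). Estimation of long-run parameters in unbalanced cointegration. \emph{Journal of Econometrics} 178, 761--778.
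\item Hurvich, C.M. and Beltr\~ao, K.I. (1993). Asymptotics for the low-frequency ordinates of the periodogram of a long-memory time series. \emph{Journal of Time Series Analysis} 14, 455--472.
\item K\"unsch, H.R. (1987). Statistical aspects of self-similar processes. \emph{Proceedings of the First World Congress of the Bernoulli Society} 1, 67--74.
\item Lobato, I.N. (1999). A semiparametric two-step estimator in a multivariate long memory model. \emph{Journal of Econometrics} 90, 129--153.
\item Pumi, G. and Lopes, S.R.C. (2012). A generalization of a Gaussian semiparametric estimator on multivariate long-range dependent processes. arXiv:1205.0824.
\item Pumi, G. and Lopes, S.R.C. (2013). A semiparametric estimator for long-range dependent multivariate processes. arXiv:1305.5232.
\item Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. \emph{Annals of Statistics} 23, 1630--1661.
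\item Robinson, P.M. (2008). Multiple local Whittle estimation in stationary systems. \emph{Annals of Statistics} 36, 2508--2530.
\item Shimotsu, K. (2007). Gaussian semiparametric estimation of multivariate fractionally integrated processes. \emph{Journal of Econometrics} 137, 277--310.
\item Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
\end{list}

\end{document}
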